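# Collusion Without Intent: Myopic Least Squares Duopolists Can Learn a Trigger Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric linear duopoly of Cho and Williams, in which myopic firms fit two models of their rival by least squares. We let each firm price with the model that has recently predicted better, using a common likelihood rule. Price shocks are independent and Gaussian with variance $\sigma^2$, and the firms start with $\sigma^{-\gamma}$ periods of competitive data, where $2<\gamma<4$. With probability tending to one as $\sigma\to0$, they reach the cartel price and keep it forever, apart from simultaneous price wars of long-run frequency $\sigma^{2/3+o(1)}$. If past evidence is discounted geometrically, the wars also enforce the cartel: the two algorithms become an approximate Nash equilibrium of the repeated game exactly when the discount factor meets an explicit threshold. In asymmetric linear duopolies with small shocks, the mean dynamics of a memoryless version have a locally stable rest point near prices that are Pareto efficient for the firms.

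## 1. Introduction

In November 2020, five economists proposed in *Science* that competition authorities examine pricing algorithms directly for collusive rules (Calvano et al., 2020b). The proposal builds on Harrington (2018), for whom collusion means that high prices are supported by a scheme of reward and punishment. This standard suggests a safe harbor. An algorithm that maximizes only current profit has no reason to punish anyone, so it would seem unable to collude.

Cho and Williams (2024) design their model around this reasoning. Each of two myopic firms entertains two specifications of its rival's price, a constant and a linear reaction function. Chance correlation in the firms' shocks occasionally carries prices toward the cartel level. These episodes end, and the only rest point of the belief dynamics is the static Nash equilibrium. The authors read their model as producing collusive outcomes in the absence of collusion.

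We show that the same firms can arrive at collusion itself. We keep the market, the specifications, the estimator and the myopic objective. We change the rule for choosing between specifications: Cho and Williams average them according to forecast profit, while our firms select one according to predictive likelihood. We obtain three results.

1. **The cartel is permanent** (Theorem 5.1). Let the shocks have small variance $\sigma^2$, and let the firms start from $\sigma^{-\gamma}$ periods of Nash play, with $2<\gamma<4$. With probability tending to one, they move to the cartel price and stay there, apart from rare price wars. Experimentation never stops.
2. **The cartel is enforced** (Theorem 5.2). If evidence is discounted geometrically, a price cut starts a war that lasts on the order of $\log(1/\sigma)$ periods. When the goods are not too close substitutes, a sufficiently patient firm gains a vanishing amount from replacing its algorithm by any other strategy.
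3. **Local stability does not need symmetry** (Theorem 5.3). With asymmetric demand, unequal small shocks and a memoryless rule, the mean dynamics have a stable rest point near the firms' Pareto frontier.

The results rest on a consequence of Bayes' rule. The evidence that firm 2 reacts to firm 1 equals the evidence that firm 1 reacts to firm 2. Two firms that run the same test separately therefore abandon the reaction function in the same period and cut prices together. Their joint price cut then becomes the evidence that restores it.

Our paper is closest to work on misspecified least squares pricing. The self-reinforcing departure from Nash is the mechanism of Cho and Williams, and Janjgava and Slobodyan (2011) study related escapes in a Cournot market. Cooper, Homem-de-Mello and Kleywegt (2015) find a continuum of limits when there is no experimentation. Baek, Farias and Wu (2026) obtain supra-competitive prices, up to the monopoly level, in a fluid limit where experimentation ends. When independent experimentation persists, Wu and Zeevi (2026) and Light and Wang (2026) give conditions for convergence to Nash. Hansen, Misra and Pai (2021) show that synchronized experiments can raise prices. Our contribution is a cartel that survives permanent independent experimentation and deters deviations.

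A second literature studies learned punishments. Calvano et al. (2020a) find them in simulations of Q-learning, although Lopes de Moraes and De Losso (2026) report that optimal deviations from such policies remain profitable. Analytic results include Possnig (2023), Chica, Guo and Lerman (2025), and Wang and Wu (2026), whose learners value future profits, and Meylahn and den Boer (2022), whose algorithm is designed to collude. We know of no earlier proof that myopic learners pass from competitive play to a deterrent trigger strategy with probability tending to one.

We borrow selection among predictors from Brock and Hommes (1997), and the feedback between model choice and data from Cho and Kasa (2015, 2017). The discounting of model odds is from Raftery, Kárný and Ettler (2010). The resulting play resembles the equilibrium of Green and Porter (1984).

Sections 2 and 3 describe the model and the algorithm. Section 4 explains the mechanism informally, Section 5 states the results, and Section 6 concludes. The main proofs are in the appendix.

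## 2. Baseline Model and Specification Choice

### 2.1. Basic Setup

Firm $i\in\{1,2\}$ earns
$$\Pi(p_i,p_j)=p_i(A-Bp_i+Cp_j),\qquad A>0,\quad 0<C<B.$$
The Nash price, the cartel price, and the best response to the cartel price are
$$p^N=\frac{A}{2B-C},\qquad p^C=\frac{A}{2(B-C)},\qquad p^D=\frac{A+Cp^C}{2B}.$$
Write $\Delta=p^C-p^D>0$ and $\Pi^C=\Pi(p^C,p^C)$.

In period $t$, firm $i$ chooses a target $b_{i,t}\in[0,P]$, where $P>p^C$ is fixed. Its price is $p_{i,t}=b_{i,t}+\epsilon_{i,t}$. The shocks are $N(0,\sigma^2)$ and independent across firms and periods. Prices are public.

### 2.2. Model Specification

Let $m_t$ and $\Sigma_t$ be the sample mean and covariance matrix (with divisor $t$) of the first $t$ price pairs. Let $\alpha_i=\Sigma_{12}/\Sigma_{ii}$. Firm $i$ fits two specifications by least squares:
$$\mathcal M^0:\ p_j\sim N(m_j,\Sigma_{jj}),\qquad 
\mathcal M^1:\ p_j\mid p_i\sim N\!\Big(m_j+\alpha_i(p_i-m_i),\ \Sigma_{jj}-\frac{\Sigma_{12}^2}{\Sigma_{ii}}\Big).$$
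Each recommends a target that maximizes current expected profit over $[0,P]$. When the problem is concave and its solution is interior, the recommendations are
$$b_i^0=\frac{A+Cm_j}{2B},\qquad b_i^1=\frac{A+C(m_j-\alpha_im_i)}{2(B-C\alpha_i)}.\tag{1}$$

## 3. Dynamics of the Algorithm

### 3.1. Layout

In periods $1,\dots,n$ the market is competitive, with $b_{i,t}=p^N$. Each firm then turns on its algorithm.

For $t>n$, let $\ell_{i,t}$ be the log likelihood ratio of $\mathcal M^1$ to $\mathcal M^0$ for the observation $p_{j,t}$, computed with the estimates from date $t-1$. Firm $i$ keeps log odds
$$y_{i,t}=F(y_{i,t-1})+\ell_{i,t},\qquad y_{i,n}=0.$$
In period $t+1$ it follows $\mathcal M^1$ if $y_{i,t}\ge0$, and $\mathcal M^0$ otherwise.

**Assumption 3.1.** Both firms use the same $F$, and for some $\delta\in[0,1)$ and $\bar y\ge0$,
$$\delta\min(y,0)\le F(y)\le\bar y\quad\text{for all }y.$$

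Thus adverse evidence fades, and a firm never becomes certain that its rival reacts. There are three leading examples.

- *Geometric discounting* is $F(y)=\delta\min(y,\bar y)$ with $0<\delta<1$.
- The *memoryless rule* is $F\equiv0$.
- The *Bayesian filter* for a firm that expects the true specification to switch with probability $h\in(0,\frac12]$ each period is $F(y)=\log\frac{(1-h)e^y+h}{he^y+1-h}$.

### 3.2. Implications for Collusion

The firms exchange no messages, share no random numbers and never evaluate a future payoff. Their choices of specification nevertheless coincide.

**Lemma 3.2.** *After every price history, $\ell_{1,t}=\ell_{2,t}$ and $y_{1,t}=y_{2,t}$.*

*Proof.* Let $f$ be the $N(m_{t-1},\Sigma_{t-1})$ density, with marginals $f_1,f_2$. Firm $i$'s predictive density is $f_j(p_j)$ under $\mathcal M^0$ and $f(p_1,p_2)/f_i(p_i)$ under $\mathcal M^1$. Their ratio is $f/(f_1f_2)$ for both firms. ∎

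We drop the firm subscript from $\ell$ and $y$. The lemma uses no symmetry of demand or shocks, and the estimated slopes and the targets generally differ across firms.

### 3.3. Stability under Learning

No price other than the Nash price can be held without interruption.

**Proposition 3.3.** *Under any rule for choosing specifications, almost surely, if the targets converge then their limit is $(p^N,p^N)$.*

*Proof.* If $b_t\to b$, the strong law gives $m_t\to b$ and $\Sigma_t\to\sigma^2\mathrm{Id}$. Both slopes tend to zero, so each $b_i$ is a static best response to $b_j$. ∎

## 4. Discussion of the Mechanism

This section is heuristic. When both slopes are near one, $\mathcal M^1$ recommends $p^C$. While the firms stay there, new data consist of independent noise, which erodes the slopes. This erosion ends the episodes in Cho and Williams.

Under likelihood selection a second force acts first. An unusually large gap between the two shocks makes the reaction function predict badly. Both firms then switch to $\mathcal M^0$ and best respond to their rival's average price, which takes them to $p^D$. Each sees its rival match a large price cut almost exactly. This strongly favors $\mathcal M^1$, and both return to $p^C$.

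Suppose such wars have frequency $\phi\gg\sigma^2$. The price correlation $\rho$ then satisfies $1-\rho^2\asymp\sigma^2/\phi$. Up to logarithmic factors, a gap large enough to reject $\mathcal M^1$ has probability $\sqrt{1-\rho^2}$. Hence
$$\phi\approx\sigma/\sqrt\phi,\qquad\text{so}\qquad \phi\approx\sigma^{2/3}.$$
The balance corrects itself, because fewer wars lower the correlation and make rejection easier. The wars are too rare to affect average prices much, but frequent enough to dominate the noise in the regression. The main task in the proof is to keep differences between the two firms' beliefs below the size of the shocks at all dates.

## 5. Analysis

All parameters other than $\sigma$ and $n$ are held fixed.

### 5.1. The Path of Prices

**Theorem 5.1.** *Let Assumption 3.1 hold, let $n=\lceil\sigma^{-\gamma}\rceil$ with $2<\gamma<4$, and fix $\varepsilon>0$. There is a constant $K$ such that, with probability tending to one as $\sigma\to0$, the following hold simultaneously for all $t\ge(1+\varepsilon)n$.*

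*(a) If the firms use $\mathcal M^1$ in period $t$, both targets are within $\sigma$ of $p^C$.*

*(b) The number of periods in $(n,t]$ in which they use $\mathcal M^0$ is at least $\sigma^{2/3+\varepsilon}t-n$ and at most $\sigma^{2/3-\varepsilon}t+\varepsilon n$.*

*(c) Each firm's average price $m_{i,t}$ is within $K(n/t+\sigma^{2/3-\varepsilon})$ of $p^C$. The recommendations of $\mathcal M^0$ are within the same distance of $p^D$.*

The theorem describes the entire infinite path. The condition $\gamma<4$ makes sampling error large enough to start the escape from Nash. The condition $\gamma>2$ keeps the firms' estimates close enough to each other.

### 5.2. Reward and Punishment

We now let one firm cheat while the other continues to run its algorithm, including the updating of its estimates. Define
$$\beta^*=\frac{4B^2}{8B^2-4BC-C^2}.$$
Then $\beta^*<1$ exactly when $C/B<2(\sqrt2-1)\approx0.83$. For the parameters $B=1$, $C=0.7$ of Cho and Williams, $\beta^*\approx0.85$.

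**Theorem 5.2.** *In the setting of Theorem 5.1, let $F$ be geometric discounting. With probability tending to one, the state at every date $t\ge n\log(1/\sigma)$ with $y_t\ge0$ has the following properties. They refer to play continued from that state, and the $o(1)$ terms are uniform in $t$.*

*(a) Fix $p\in[0,P]$ with $p\ne p^C$. Suppose one firm targets $p$ in period $t+1$ and then resumes its algorithm. With probability $1-o(1)$, both firms next target $p^D+o(1)$ for a number of periods of order $\log(1/\sigma)$, and then return together to $p^C+o(1)$.*

*(b) Let one firm evaluate profits by $\mathsf E\sum_{k\ge0}\beta^k\Pi(p_{i,t+1+k},p_{j,t+1+k})$, for a fixed $\beta\in(0,1)$. Its algorithm earns $\Pi^C/(1-\beta)+o(1)$. If $\beta\ge\beta^*$, no history-dependent strategy for choosing targets earns more than $o(1)$ above this. If $\beta<\beta^*$, some strategy gains an amount bounded away from zero.*

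For $\beta\ge\beta^*$ the two algorithms therefore form an approximate Nash equilibrium of the continuation game. Neither algorithm uses $\beta$. We do not claim subgame perfection.

### 5.3. Asymmetric Markets

Let demand be $q_i=A_i-B_ip_i+C_ip_j$ with $A_i>0$ and $0<C_i<B_i$. Let firm $i$'s shock have standard deviation $c_i\sigma$, with $c_i>0$, and take $F\equiv0$.

For frozen estimates $(m,\Sigma)$, the specification in use is a two-state Markov chain. Let $\phi(m,\Sigma)$ be its stationary probability of $\mathcal M^0$. With $D=b^1-b^0$ and $d=b^1-m-\phi D$, the mean dynamics of least squares are
$$\dot m=d,\qquad \dot\Sigma=\phi(1-\phi)DD'+dd'+\sigma^2\operatorname{diag}(c_1^2,c_2^2)-\Sigma.\tag{2}$$

**Theorem 5.3.** *There is a price pair $p^*$, Pareto efficient for the firms and above the Nash prices in both coordinates, with the following property. Let $P>\max_ip_i^*$ and $\varepsilon>0$. For all small $\sigma$, system (2) has a locally asymptotically stable rest point with*
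$$m=p^*+O(\sigma^{2/3-\varepsilon}),\qquad \sigma^{2/3+\varepsilon}\le\phi\le\sigma^{2/3-\varepsilon}.$$

This result is local. We do not show that an asymmetric market reaches the rest point from competitive play.

## 6. Conclusion

Myopia does not prevent pricing algorithms from colluding. In the market we study, a routine test of predictive fit detects deviations, a fallback specification punishes them, and the punishment supplies the data that restore high prices. A safe harbor for algorithms that ignore future profits would admit these firms.

Our results are asymptotic in the size of the shocks. They concern two firms that use the same selection rule and the same price history. Different selection rules, larger markets and initial histories outside our range remain open.

## Appendix A. Proof of Theorem 5.1

### A.1. Preliminaries

We may assume $\varepsilon\le1/15$. Positive constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters. Terms $o(1)$ vanish as $\sigma\to0$, uniformly over the dates and paths considered. Put
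$$L=\log\tfrac1\sigma,\quad \nu=\tfrac1{20}\min(\gamma-2,4-\gamma),\quad \tau=\sigma^\nu,\quad \vartheta=\tfrac{L^2}{\sqrt n},\quad s=\tfrac\sigma{\sqrt2},\quad r=\tfrac C{2B}<\tfrac12 .$$
The choice of $\nu$ gives
$$\sigma^2\tau^{-10}\lesssim n^{-1/2}\le\sigma\tau^{10}.\tag{3}$$

**Coordinates.** Write $\bar p=(p_1+p_2)/2$ and $\tilde p=(p_1-p_2)/2$, and likewise for targets. Then $\bar p_t=\bar b_t+s\xi_t$ and $\tilde p_t=\tilde b_t+s\eta_t$, where the $\xi_t,\eta_t$ are independent standard normals.

Let $\mu_t,x_t$ be the sample means of $\bar p,\tilde p$. Let $X_t,Y_t$ be their centered sums of squares and $Z_t$ their centered sum of cross products. Define
$$S=X+Y,\qquad \rho=\frac{X-Y}S,\qquad \zeta=\frac{2Z}S,\qquad \chi=\frac Z{\sqrt{XY}} .$$
The slopes are $\alpha_1=\rho/(1+\zeta)$ and $\alpha_2=\rho/(1-\zeta)$.

Set $\pi_t=\mathbf 1\{y_t\ge0\}$ and $\omega_t=t/(t+1)$, and let
$$d_t=\bar b_{t+1}-\mu_t,\quad g_t=\tilde b_{t+1}-x_t,\quad e_t=d_t+s\xi_{t+1},\quad f_t=g_t+s\eta_{t+1}.$$
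From $t$ to $t+1$, the variables $\mu,x,X,Y,Z$ increase respectively by
$$\frac{e_t}{t+1},\qquad \frac{f_t}{t+1},\qquad \omega_te_t^2,\qquad \omega_tf_t^2,\qquad \omega_te_tf_t .$$

**Lemma A.1.** *Suppose $0\le\mu\le p^C+o(1)$, $|x|+|\zeta|=o(1)$ and $\rho\ge-o(1)$. Then the targets are given by (1), and*
$$d=-(1-r)(\mu-p^N)+\pi\kappa\rho,\qquad g=-ax-\pi\kappa'\rho\zeta,$$
*with state-dependent coefficients $a,\kappa,\kappa'\asymp1$. If $\pi=0$, then $\tilde b=-rx$. If $\pi=1$, then $\bar b=p^C+O(1-\rho+x^2+\zeta^2)$.*

*Proof.* Formula (1) gives $\bar b^0=p^N+r(\mu-p^N)$ and $\tilde b^0=-rx$. Let $Q=A-(B-C)\mu\asymp1$ and $B_\rho=B-C\rho\asymp1$. With upper signs for firm 1,
$$b_i^1-b_i^0=r\rho\,\frac{Q\mp(B+C)x}{B_\rho\pm B\zeta}.$$
Taking the half sum and half difference gives
$$\kappa=r\frac{QB_\rho+B(B+C)x\zeta}{B_\rho^2-B^2\zeta^2},\quad \kappa'=\frac{rBQ}{B_\rho^2-B^2\zeta^2},\quad a=1+r+\pi\frac{r\rho(B+C)B_\rho}{B_\rho^2-B^2\zeta^2}.$$
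At $x=\zeta=0$, $\bar b^1$ increases with $\rho$ and equals $p^C$ at $\rho=1$, whatever the value of $\mu$. This gives the last claim. It also places all recommendations in $[A/2B-o(1),\,p^C+o(1)]$, so they are interior. ∎

**Lemma A.2.** *Let $u=e_t\sqrt{t/X_t}$ and $v=f_t\sqrt{t/Y_t}$. If $|\chi_t|\le1/2$, then*
$$\ell_{t+1}=-\tfrac12\log(1-\rho_t^2)+\tfrac12\rho_t(u^2-v^2)+O\big(|\rho_t\chi_t|(1+u^2+v^2)\big).$$

*Proof.* Writing $f/(f_1f_2)$ from Lemma 3.2 in these coordinates gives
$$2\ell=\log\frac{1-\zeta^2}{(1-\rho^2)(1-\chi^2)}+\frac{(1+\rho)u^2+(1-\rho)v^2-2\chi(1-\rho^2)uv}{1-\zeta^2}-\frac{u^2+v^2-2\chi uv}{1-\chi^2}.$$
Now use $\chi^2-\zeta^2=\rho^2\chi^2$. ∎

**Two inequalities.** Let $a_j$ be known before $\xi_{j+1}$ is drawn, and fix $\lambda>0$ and $k$. Ville's maximal inequality for the exponential martingale shows that, with probability at least $1-2\sigma^5$,
$$\Big|\sum_{j=k}^{t-1}a_js\xi_{j+1}\Big|\le\lambda\sum_{j=k}^{t-1}a_j^2+\frac{2\sigma^2L}\lambda\qquad\text{for all }t.\tag{4}$$
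The same holds for $\eta$, and then $a_j$ may also depend on $\xi_{j+1}$. We use (4) for $O(n)$ choices of $(a,\lambda,k)$, so all instances hold with probability $1-o(1)$.

Second, suppose $z_{j+1}=(1-\lambda_j)z_j+h_j+h_j'$ with $0\le\lambda_j\le1$. Summation by parts gives the pathwise bound
$$|z_t|\le|z_k|+\sum_{j=k}^{t-1}|h_j|+2\max_{k\le l<t}\Big|\sum_{j=k}^{l}h'_j\Big|.\tag{5}$$

**Typical shocks.** Each event below has probability $1-o(1)$. We work on their intersection.

- **(E1)** $|\mu_n-p^N|+|x_n|\le\sigma L/\sqrt n$ and $|X_n-ns^2|+|Y_n-ns^2|+|Z_n|\le\sigma^2L\sqrt n$. This follows from Chebyshev's inequality.
- **(E2)** $\xi_t^2+\eta_t^2\le10L$ for $t\le2n$. For all $t\ge n$, $|\sum_{j\le t}\xi_j^2-t|\le t/L$ and $|\sum_{n<j\le t}\xi_j/j|\le L/\sqrt n$, and likewise for $\eta$. These follow from exponential tail bounds and Kolmogorov's inequality. In particular $X_t\lesssim t$.
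- **(E3)** The sum $R_t=\sum_{j=n}^{t-1}\omega_j(\xi_{j+1}^2-\eta_{j+1}^2)$ satisfies $|R_t-R_k|\le KL\sqrt{t-k}$ for $n\le k<t\le2n$. This follows from Bernstein's inequality and a union bound.
- **(E4)** Call a shock *parallel* if $\xi\in[1,2]$ and $|\eta|\le1/4$, and *opposed* if $\eta\in[1,2]$ and $|\xi|\le1/4$. Let $J=\lceil\sqrt L\rceil$. Every stretch of $\lfloor1/(3\tau)\rfloor$ dates in $(n,2n]$ contains $J$ consecutive parallel shocks and $J$ consecutive opposed shocks. The failure probability is at most $2n(1-c^J)^{1/(4\tau J)}$, which vanishes because $c^J=\sigma^{o(1)}$.
- **(E5)** With $\psi_j=\eta_j^2\mathbf 1\{\eta_j^2\ge(4/3-\varepsilon)L\}$, we have $\sum_{j\le t}\psi_j\le\sigma^{2/3-\varepsilon}t$ for all $t$. This follows from the maximal inequality for sample means, since $\mathsf E\psi_j\lesssim L\sigma^{2/3-\varepsilon/2}$.
- **(E6)** Call date $j$ an *alarm* if $\eta_j^2\ge4L/3$ and $|\xi_j|\le1$. For every $t\ge n$, the interval $[t/2+1,t-1]$ contains at least $\sigma^{2/3}t/L$ alarms. An alarm has probability of order $\sigma^{2/3}/\sqrt L$, so this follows by summing Chernoff bounds over $t$.

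### A.2. The Escape from Nash

Let $n_1=\lfloor\tau n\rfloor$. Let $T_1$ be the first $t\ge n$ with $X_t\ge n\tau^3$, and let $T=\min(T_1,n+n_1)$.

**Lemma A.3.** *For $n\le t\le T$,*
$$|\mu_t-p^N|\lesssim\sqrt{\frac{\tau X_t}n},\quad Y_t=ns^2(1+O(\tau L)),\quad |x_t|\lesssim\frac{L\sqrt{X_t}}n,\quad |Z_t|\lesssim\frac{LX_t}{\sqrt n}.$$

*Proof.* Suppose inductively that $\mu_j\in[0,p^C]$, $|x_j|+|\zeta_j|\le\vartheta$ and $\rho_j\ge-1/L$ for $n\le j<t$. Sums run over these $j$. The sequence $X$ is nondecreasing, and $n\sigma^2\lesssim X_t\lesssim n\tau^3$. The asserted bounds therefore imply the induction hypothesis at $t$.

Since $\sum e_j^2\le2X_t$, the Cauchy–Schwarz inequality and (E1) give the bound on $\mu_t$. Lemma A.1 gives $|g_j|\lesssim\vartheta=o(\sigma)$. Thus $\sum f_j^2\lesssim n_1\sigma^2L$, which gives the bound on $Y_t$.

Next, $\sum d_j^2\lesssim X_t+n_1\sigma^2L\lesssim X_t$, and $\pi_j|\rho_j|\lesssim|d_j|+|\mu_j-p^N|$. Hence
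$$\sum|d_j|+\sum\pi_j|\rho_j|\lesssim\sqrt{n_1X_t}.$$
Applying (5) to the recursion for $x$ gives $|x_t|\lesssim\sigma L/\sqrt n+\vartheta\sqrt{\tau X_t/n}$, which implies the third bound.

Finally,
$$Z_{j+1}=(1-\lambda_j)Z_j-\omega_ja_jd_jx_j+\omega_js(g_j\xi_{j+1}+e_j\eta_{j+1}),\qquad \lambda_j=\frac{2\omega_j\pi_j\kappa_j'\rho_jd_j}{S_j}.$$
Here $\lambda_j\lesssim1/(n\sigma^2)=o(1)$. When $\pi_j=1$, completing the square gives $\rho_jd_j\ge-K(\mu_j-p^N)^2$, so $\lambda_j\ge-K\tau/n$.

We apply (5), moving the negative part of $\lambda_j$ into the forcing term. That part contributes $O(\tau^2\vartheta X_t)$. The terms $a_jd_jx_j$ contribute $O(\sqrt\tau LX_t/\sqrt n)$. The initial value contributes $O(LX_t/\sqrt n)$, as do the shocks, by (4) with $\lambda=n^{-1/2}$. This proves the last bound. ∎

Up to time $T$ we therefore have $|\chi|\lesssim L/(\sigma\sqrt n)=o(1)$ and $u^2+v^2\lesssim\sigma^{-2}$. Lemma A.2 and Assumption 3.1 give
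$$y_t\ge-K\sigma^{-2}\qquad(n\le t\le T).\tag{6}$$

**Lemma A.4.** *Let $n_2=\lceil1/\tau\rceil$. If $n\le t\le T-n_2$ and $|\rho_t|\ge\sigma^2$, then $\pi_j=1$ for some $j\in[t,t+n_2]$.*

*Proof.* Suppose not. On this window $d_j^2\lesssim\tau X_j/n$, so $|\rho_{j+1}-\rho_j|\lesssim(e_j^2+f_j^2)/S_j\lesssim L/n$. By (3), $\rho_j=(1+o(1))\rho_t$ throughout. Moreover,
$$u=(1+o(1))\sqrt{\tfrac{1-\rho_j}{1+\rho_j}}\,\xi_{j+1}+o(1),\qquad v=(1+o(1))\eta_{j+1}+o(1).$$
Lemma A.2 gives $\ell_{j+1}\ge-KL|\rho_t|$. Since $y_j<0$, we have $y_{j+1}\ge\delta y_j+\ell_{j+1}$. Together with (6), this gives $y_j\ge-KL|\rho_t|$ on the second half of the window.

If $\rho_t>0$, a parallel shock gives $\ell_{j+1}\ge\rho_t/6$. This uses $-\log(1-\rho^2)\ge\rho^2$ and $\rho+\frac{1-\rho}{1+\rho}\ge\frac12$. If $\rho_t<0$, then $\rho_t=o(1)$, and an opposed shock gives $\ell_{j+1}\ge|\rho_t|/6$.

By (E4), the second half of the window contains $J$ consecutive shocks of the required kind. After them, $y\ge|\rho_t|(1/6-KL\delta^J)>0$, a contradiction. ∎

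**Lemma A.5.** *With probability $1-o(1)$, $T_1\le n+n_1$.*

*Proof.* Suppose $T_1>n+n_1$, and put $H_t=(X_t-Y_t)/(n\sigma^2)$. For $t\le T$ we have $H_t<\tau^3/\sigma^2$ and $\rho_t=H_t/(H_t+1+o(1))$.

Lemma A.3 gives $g_j^2\lesssim(L^2/n)(d_j^2+X_j/n)$. Expand $e_j^2-f_j^2$ and apply (4) with $\lambda=1/4$ to the cross terms. For $n\le k<t\le T$ this yields
$$H_t-H_k\ge\frac1{8n\sigma^2}\sum_{j=k}^{t-1}d_j^2+\frac{R_t-R_k}{2n}-\frac{KL^2(1+H_t^+)}n.\tag{7}$$
In particular $H_t\ge-KL/\sqrt n$. Let $h=\tau^{3/4}/\sqrt n$, so that $h/\sigma^2\to\infty$. Applying (5) to the recursion for $\mu-p^N$ gives
$$|\mu_t-p^N|\lesssim\frac{\sigma L}{\sqrt n}+\tau\max_{n\le j\le t}|\rho_j|\lesssim o(h)+\tau\max_{n\le j\le t}\rho_j^+.\tag{8}$$

*Step 1: $H$ reaches $-h$ within $n_1/3$ periods.* Otherwise, Lemma A.4 and (8) give at least $c\tau n_1$ dates with $d_j^2\gtrsim h^2$. By (7), $H$ rises by at least $c\tau^2h^2/\sigma^2-KL/\sqrt n$. By (3), this is much larger than $|H_n|$, a contradiction.

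*Step 2: $H$ reaches $h$ within a further $n_1/3$ periods.* The first date $k$ with $H_k\ge-h$ is a stopping time, and $nh=o(\sqrt{n_1})$. By the invariance principle, with probability $1-o(1)$ we have $R_t-R_k\ge6nh$ for some $t\in(k,k+n_1/3]$. Then (7) gives $H_t\ge h$.

*Step 3: $H$ doubles repeatedly.* Let $k\le T-n_1/L^2$ be a date at which $H$ attains a running maximum $H_k\ge h$. We claim that $H$ reaches $2H_k$ within $n_3=\lfloor n_1/L^2\rfloor$ periods.

Suppose not. Let $t$ be the first later date with $H_t<H_k/2$, or $k+n_3$ if that is earlier. Put $z=\min(H_k,1)$. On $[k,t)$ we have $\rho_j\asymp z$, so (8) gives $d_j\gtrsim z$ whenever $\pi_j=1$. By Lemma A.4, (7) and (E3),
$$H_t-H_k\ge\frac{c(t-k)\tau z^2-Kz^2}{n\sigma^2}-\frac{KL\sqrt{t-k}}n-o(H_k).$$
The square root term is at most half the positive term plus $KL^2\sigma^2/(n\tau z^2)$. By (3), this last quantity and $z^2/(n\sigma^2)$ are both $o(H_k)$. Hence
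$$H_t\ge(1-o(1))H_k+\frac{c(t-k)\tau z^2}{2n\sigma^2}.$$
It follows that $t=k+n_3$, and the last term is of order $\tau^2z^2/(\sigma^2L^2)$. Its ratio to $H_k$ tends to infinity: by (3) if $H_k\le1$, and by $H_k<\tau^3/\sigma^2$ otherwise. This contradiction proves the claim.

After $O(L)$ doublings, which take $o(n_1)$ periods, $H$ exceeds $\tau^3/\sigma^2$. This contradicts $T_1>n+n_1$. ∎

### A.3. Persistence

Let $\theta=2/3+\varepsilon/2\le0.7$ and $w_j=p^C-\bar p_j$. Define
$$W_t=\sum_{j\le t}w_j,\qquad M_t=\sum_{j\le t}w_j^2,\qquad V_t=\frac1{W_t}\sum_{j\le t}w_j\tilde p_j.$$
Then
$$W_t=t(p^C-\mu_t),\qquad X_t=M_t-W_t^2/t,\qquad Z_t=W_t(x_t-V_t).\tag{9}$$
Call period $j+1>T_1$ a *war* if $\pi_j=0$. Let $N_t$ count the wars up to $t$, and put $G_t=n+N_t$.

**Lemma A.6.** *For every $t\ge T_1$,*
$$X_t\ge\tfrac12\sigma^\theta t,\quad 0<W_t\le\tau^{-4}X_t,\quad \mu_t\ge0,\quad \Big|\frac{Y_t}{ts^2}-1\Big|\le L^{-1/2},\quad |x_t|\le\vartheta,\quad |V_t|\le\tfrac34\vartheta .$$

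*Proof.* At $T_1$, Lemma A.3 gives $W\asymp M\asymp n$ and $|x|+|V|\lesssim L/\sqrt n$, and all six bounds hold. Suppose they hold for $T_1\le j<t$.

*Step 1: a single period.* At such $j$, (9) gives $|\zeta_j|\lesssim\tau^{-4}\vartheta\le\sigma\tau$. Also $1-\rho_j\lesssim\sigma^{1.3}$ and $\chi_j=o(1)$. Write $\bar w_{j+1}=p^C-\bar b_{j+1}$. By Lemma A.1,
$$|g_j|+|\tilde b_{j+1}|\lesssim\tau^{-4}\vartheta,\qquad 
\begin{cases}\Delta\le\bar w_{j+1}\le p^C-A/2B&\text{in a war,}\\ \bar w_{j+1}=O(\sigma^{1.3})&\text{otherwise.}\end{cases}\tag{10}$$
With (E2), this proves the bounds on $Y_t$ and $\mu_t$. By Lemma A.2,
$$\ell_{j+1}=\tfrac12\log\frac{X_j}{j\sigma^2}+O(1)+\big(\tfrac12+o(1)\big)u^2-\big(\tfrac12+o(1)\big)\eta_{j+1}^2.\tag{11}$$

*Step 2: wars are rare.* The first term in (11) is at least $(2/3-\varepsilon/4)L-O(1)$, so $\ell_{j+1}\ge1-\psi_{j+1}$. With $y^-=\max(-y,0)$, Assumption 3.1 gives
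$$y_{j+1}^-+\mathbf 1\{y_{j+1}<0\}\le y_j^-+\psi_{j+1}.$$
Summing, and using (6) and (E5), we get
$$N_t\le K\sigma^{-2}+\sigma^{2/3-\varepsilon}t=o(t).\tag{12}$$

*Step 3: the moments.* By (10) and (E2),
$$W_t=W_{T_1}+\sum_{\text{wars}}\bar w_j+O(\sigma t),\qquad cG_t-K\sigma^2t\le M_t\le K(G_t+\sigma^2t).$$
Since $M_t\ge X_{t-1}\gtrsim\sigma^\theta t$, it follows that
$$W_t\asymp M_t\asymp G_t\gtrsim\sigma^\theta t,\qquad \sum_{\text{wars}}\bar w_j\le(1+o(1))W_t.\tag{13}$$
By (9), there is $c_0>0$ such that $X_t\gtrsim G_t$ whenever $G_t\le c_0t$. If $G_t>c_0t$, then (12) gives $G_t\lesssim n$, while $X_t\ge n\tau^3$. In both cases $0<W_t\lesssim\tau^{-3}X_t$, which proves the bound on $W_t$.

*Step 4: wars are frequent enough.* Suppose $X_t<\frac12\sigma^\theta t$. Since $X_t\ge n\tau^3$, we have $n=o(t)$. For $t/2\le j<t$, monotonicity gives $X_j\le\sigma^\theta j$.

Let $j+1$ be an alarm that is not a war. Then $e_j=W_j/j+O(\sigma)$, so
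$$u^2\lesssim\frac{W_j^2}{jX_j}+\sigma^{2-\theta}\le\tau^{-8}\sigma^\theta+\sigma^{2-\theta}=o(1).$$
Now (11) gives $\ell_{j+1}\le-\varepsilon L/4+o(L)<-\bar y$, so period $j+2$ is a war.

Thus every alarm in $[t/2+1,t-1]$ is a war or is followed by one. By (E6), $N_t\ge\sigma^{2/3}t/(2L)$. Since $G_t=o(t)$, Step 3 gives $X_t\gtrsim\sigma^{2/3}t/L$. This contradicts the supposition, because $\theta>2/3$.

*Step 5: asymmetry stays small.* By Lemma A.1 and (9),
$$x_{j+1}=\Big(1-\frac{a_j+k_j}{j+1}\Big)x_j+\frac{k_jV_j+s\eta_{j+1}}{j+1},\qquad k_j=\frac{2\pi_j\kappa_j'\rho_jW_j}{S_j}\in[0,K\tau^{-4}].$$
Without the shocks, this recursion preserves the bound $|x|\le\frac34\vartheta$. By linearity, (5) and (E2), the shocks add $O(\sigma L/\sqrt n)$. Hence $|x_t|\le\vartheta$.

For $V_t$, write, with sums over $(T_1,t]$,
$$W_tV_t=W_{T_1}V_{T_1}+\sum_{\text{wars}}\bar w_j\tilde b_j+\sum_{\text{others}}\bar w_j\tilde b_j-\sum\tilde b_js\xi_j+\sum w_js\eta_j .$$
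In a war $\tilde b_j=-rx_{j-1}$, so by (13) the first sum is at most $(r+o(1))\vartheta W_t$ in absolute value. The second sum is $O(t\sigma^{1.3}\tau^{-4}\vartheta)=o(\vartheta W_t)$. The last two sums are $O(W_t/\sqrt n)$, by (13) and (4) with $\lambda=n^{-1/2}$. The initial term is $O(LW_t/\sqrt n)$. Thus $|V_t|\le(r+o(1))\vartheta\le\frac34\vartheta$, and the induction is complete. ∎

*Proof of Theorem 5.1.* By Lemma A.5, $T_1=n+o(n)$. Part (a) follows from (10), and part (b) from (12) and (13). These also give $|m_{i,t}-p^C|\le W_t/t+|x_t|\lesssim n/t+\sigma^{2/3-\varepsilon}$. Since $b_i^0-p^D=r(m_j-p^C)$, part (c) follows. ∎

## Appendix B. Proof of Theorem 5.2

On the event of Appendix A, the state at any date $t\ge nL$ satisfies
$$\mu=p^C+o(1),\quad |x|+|\zeta|=o(\sigma),\quad Y=(1+o(1))ts^2,\quad \sigma^{0.7}\lesssim X/t\lesssim1.\tag{14}$$
Continue from this state for $\lceil L^2\rceil$ periods, with firm 1 as the possible deviator. With probability $1-o(1)$, all the new shocks satisfy $\xi^2+\eta^2\le\sqrt L$. We work on this event.

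Whatever firm 1 does, $X,Y,Z$ change by $O(L^2)$ and $\mu,x$ by $O(L^2/t)$. Since $L^2/t=o(\sigma^2)$, the estimates (14) persist. By Lemma A.1, the algorithm recommends $p^C+o(\sigma)$ when $y\ge0$ and $p^D+o(1)$ when $y<0$. Lemma A.2 gives
$$0.6L-v^2\le\ell\le K\sigma^{-0.7}-v^2/3,\qquad v=(1+o(1))\Big(\frac{b_1-b_2}{2s}+\eta\Big)+o(1).$$
Two facts follow within this horizon.

(i) If both firms follow their algorithms, then $b_1-b_2=o(\sigma)$, so $\ell\ge1$.

(ii) If $|b_1-b_2|\ge\sqrt\sigma$ in some period, then $y\le-c/\sigma$ at its end. Whatever firm 1 does next, $k$ periods later we have $y\le-c\delta^k/\sigma+K\sigma^{-0.7}/(1-\delta)$, as long as this bound is negative. Firm 2 therefore uses $\mathcal M^0$ for at least $c'L$ periods, for some $c'>0$.

*Part (a).* Fact (ii) bounds the length of the war from below. After the deviation $y\ge-K\sigma^{-2}$. By (i), after $k\ge1$ periods of war $y\ge1-K\delta^k\sigma^{-2}$. The war thus ends within $O(L)$ periods, and it ends for both firms at once by Lemma 3.2.

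*Part (b).* Given the targets, expected profit is $\Pi(b_1,b_2)-B\sigma^2$, which is bounded. The exceptional shocks and the periods beyond the horizon therefore contribute $o(1)$. By (i), following the algorithm keeps $y\ge0$ and earns $\Pi^C/(1-\beta)+o(1)$.

The remaining comparison is the familiar one for trigger strategies (Friedman, 1971). We have
$$\max_p\Pi(p,p^C)=\Pi^C+B\Delta^2,\qquad \max_p\Pi(p,p^D)=\Pi^C-\Big(B-C-\frac{C^2}{4B}\Big)\Delta^2 .$$
Put
$$\mathcal G=\Delta^2\Big[B-\frac\beta{1-\beta}\Big(B-C-\frac{C^2}{4B}\Big)\Big].$$
Then $\mathcal G\le0$ exactly when $\beta\ge\beta^*$. In that case $\max_p\Pi(p,p^D)<\Pi^C$.

Suppose $\beta\ge\beta^*$, and take any strategy. Let $t+1+k$ be the first period in which firm 2 uses $\mathcal M^1$ and $|b_1-b_2|\ge\sqrt\sigma$. Before it, or throughout the horizon if there is no such period, firm 1 earns at most $\Pi^C+o(1)$ per period. In that period it earns at most $\Pi^C+B\Delta^2+o(1)$. By (ii) it then faces $p^D+o(1)$ for $c'L$ periods or until the horizon ends, and later periods have total weight $o(1)$. Along each path its gain is at most $\beta^k\mathcal G+o(1)\le o(1)$.

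If $\beta<\beta^*$, targeting $p^D$ once and then best responding to $p^D$ gains $\mathcal G+o(1)$, and $\mathcal G>0$. ∎

## Appendix C. Proof of Theorem 5.3

Notation in this appendix is local, except that $L=\log(1/\sigma)$. We may assume $\varepsilon\le1/30$.

### C.1. The Limit System

Let $\alpha_1=\alpha$ and $\alpha_2=1/\alpha$, where $C_2/B_2<\alpha<B_1/C_1$. Put $B_i'=B_i-C_i\alpha_i>0$. Then
$$b_i^1-m_i=\frac12\Big(\frac{q_i(m)}{B_i'}-m_i\Big),\qquad D_i=\frac{q_i(m)C_i\alpha_i}{2B_iB_i'}.$$
Consider the system
$$\dot m=b^1-m,\qquad \dot\alpha=D_2/D_1-\alpha.\tag{15}$$

**Existence.** The condition $\dot m=0$ reads $(B_i+B_i')m_i-C_im_j=A_i$. It has a unique positive solution, which is continuous in $\alpha$ on the closed interval. This solution exceeds the Nash prices because $B_i'<B_i$.

Along it, $D_i=m_iC_i\alpha_i/2B_i$, so $\dot\alpha=0$ becomes
$$\alpha^3=\frac{B_1C_2m_2}{B_2C_1m_1}.$$
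At $\alpha=B_1/C_1$ we have $m_2/m_1<B_1/C_1$, so the left side is larger. Symmetrically, it is smaller at $\alpha=C_2/B_2$. Hence (15) has a rest point $(p^*,\alpha^*)$ with $\alpha^*$ in the open interval.

**Efficiency.** At $p^*$ the firms' profit gradients are $C_1p_1^*(-\alpha^*,1)$ and $C_2p_2^*(1,-1/\alpha^*)$. They point in opposite directions. Log profit is concave where price and demand are positive, so no Pareto improvement exists.

**Stability.** At the rest point put $\gamma_i=C_i\alpha_i/B_i'$, $\Gamma=\gamma_1+\gamma_2$ and $t_i=\gamma_i/(1+\gamma_i)$. Let $w=p_2^*/(\alpha^*p_1^*)$, which equals $t_1/t_2$. Let $(x_1,x_2,a)$ be the deviations of $(\log m_1,-\log m_2,\log\alpha)$. The linearization of (15) is
$$\begin{aligned}2\dot x_1&=-(2+\gamma_1)x_1-\gamma_1wx_2+\gamma_1a,\\ 2\dot x_2&=-(\gamma_2/w)x_1-(2+\gamma_2)x_2+\gamma_2a,\\ \dot a&=(1+\gamma_1+\gamma_2/w)x_1+(1+\gamma_2+\gamma_1w)x_2-(3+\Gamma)a.\end{aligned}$$
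Its eigenvalues are the roots of
$$2(z+1)(2z+2+\Gamma)(z+3+\Gamma)-2Uz-(2+\Gamma)U',$$
where
$$U=\sum_{i\ne j}(1+\gamma_i)(\gamma_i+\gamma_jt_j)\le(2+\Gamma)\Gamma,\qquad U'=\Gamma+\gamma_1t_1+\gamma_2t_2<2\Gamma.$$
Write this polynomial as $4z^3+k_2z^2+k_1z+k_0$. Then $k_2=20+6\Gamma$, $k_1\ge28+12\Gamma$ and $0<k_0<2(2+\Gamma)(3+\Gamma)$, so $k_1k_2>4k_0$. By the Routh–Hurwitz criterion, all eigenvalues of the Jacobian $J_0$ of (15) have negative real part.

### C.2. The Rest Point

For system (2), use the coordinates $m$, $\alpha=\Sigma_{12}/\Sigma_{11}$, $V=\Sigma_{11}$ and $R=(\Sigma_{22}-\alpha^2V)/\sigma^2$. Firm 2's slope is $\alpha_2=\alpha/(\alpha^2+\sigma^2R/V)$. For a vector $z$, write $z^\perp=z_2-\alpha z_1$. Then $\dot m=d$ and
$$\begin{aligned}\dot\alpha&=\big[\phi(1-\phi)D_1D^\perp+d_1d^\perp-\alpha c_1^2\sigma^2\big]/V,\\ \dot R&=\big[\phi(1-\phi)(D^\perp)^2+(d^\perp)^2\big]/\sigma^2+c_2^2+\alpha^2c_1^2-R,\\ \dot V/V&=\big[\phi(1-\phi)D_1^2+d_1^2+c_1^2\sigma^2\big]/V-1.\end{aligned}\tag{16}$$

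First replace $\phi$ by a constant $\varphi\in[\sigma^{2/3+\varepsilon},\sigma^{2/3-\varepsilon}]$. Put $\iota=\sigma^2/(\varphi(1-\varphi))\lesssim\sigma^{1.3}$ and $\hat V=V/(\varphi(1-\varphi))$. The rest point equations are
$$b^1-m=\varphi D,\quad D_1D^\perp=\iota\alpha c_1^2,\quad \hat V=D_1^2+\iota c_1^2,\quad R=c_2^2+\alpha^2c_1^2+\iota(\alpha c_1^2/D_1)^2,$$
with $\alpha_2=\alpha/(\alpha^2+\iota R/\hat V)$. They are smooth near $\varphi=\iota=0$, and nonsingular there because $J_0$ is. The implicit function theorem gives a solution $\Theta(\varphi)$, continuous in $\varphi$, with $(m,\alpha)=(p^*,\alpha^*)+O(\varphi)$ and $D^\perp=O(\iota)$.

We now compute the actual frequency $\phi$. Let $P_k$ be the probability that $\ell<0$ when $\mathcal M^k$ is used, so that $\phi=P_1/(1-P_0+P_1)$. Let $\eta$ be the standardized shock $\epsilon^\perp$, and let $\xi$ be the standardized shock orthogonal to it. Under $\mathcal M^k$, firm 1's likelihood ratio is
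$$2\ell=2I-(a_k+f\eta)^2+(u_k+f'\eta+f''\xi)^2,$$
where
$$I=\frac12\log\frac{\Sigma_{22}}{\sigma^2R},\quad a_k=\frac{(b^k-m)^\perp}{\sigma\sqrt R},\quad u_k=\frac{b_2^k-m_2}{\sqrt{\Sigma_{22}}},\quad f=\sqrt{\frac{c_2^2+\alpha^2c_1^2}R}.$$
The coefficients $f',f''$ equal $\sigma/\sqrt{\Sigma_{22}}$ times smooth functions of $\alpha$.

Condition on $\xi$ and put $u=u_k+f''\xi$. Then $\ell<0$ exactly when $|\eta-\eta_0|>\eta_1$, where
$$\eta_0=\frac{uf'-a_kf}{f^2-f'^2},\qquad \eta_1^2=\frac{(fu-a_kf')^2+2I(f^2-f'^2)}{(f^2-f'^2)^2}.$$
Thus $P_k=\mathsf E[\bar\Phi(\eta_1+\eta_0)+\bar\Phi(\eta_1-\eta_0)]$, where $\bar\Phi$ is the normal tail.

At $\Theta(\varphi)$ we have $f=1+O(\iota)$, $f',f''=O(\sqrt\iota)$ and $e^{-I}\asymp\sqrt\iota$. Values $|\xi|>L$ contribute less than any power of $\sigma$ to $P_k$ and its first derivatives. For $|\xi|\le L$ there are two cases.

- For $k=0$, we have $\eta_0=o(1)$ and $\eta_1\asymp\varphi^{-1/2}$. So $P_0$ and its first derivatives are smaller than any power of $\sigma$.
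- For $k=1$, we have $a_1=O(\sigma)$ and $u=O(\sqrt\varphi)$. So $\eta_0=O(\sigma)$ and $\eta_1^2=2I+o(1)$.

It follows that
$$\phi(\Theta(\varphi))\asymp e^{-I}/\sqrt L\asymp\sigma/\sqrt{\varphi L}.$$
This exceeds $\varphi$ at the lower end of the interval and falls below it at the upper end. Some $\varphi$ therefore satisfies $\phi(\Theta(\varphi))=\varphi$, and $\Theta(\varphi)$ is a rest point of (2).

### C.3. Stability

Differentiating the formula for $P_1$ at the rest point gives, for any coordinate derivative $\partial$,
$$\partial\log\phi=\mathsf E\big[-(1+o(1))\,\eta_1\partial\eta_1+O(\sigma L)\,\partial\eta_0\,;\ |\xi|\le L\big]+o(1).$$
For derivatives in $m$, $\alpha$ or $R$, we have $\partial a_1=O(1/\sigma)$, $\partial u=O(\varphi^{-1/2})$ and $\partial f,\partial f',\partial I=O(1)$. Hence $\eta_1\partial\eta_1=O(L)$ and $\partial\eta_0=O(1/\sigma)$, so $\partial\log\phi=O(L)$.

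For the derivative in $\log V$, we have $\partial I=\frac12+o(1)$, $\partial f=0$, $\partial f'=O(\sqrt\iota)$, $\partial a_1=O(\iota/\sigma)$ and $\partial u=O(\sqrt\varphi)$. Hence $\partial\log\phi=-\frac12+o(1)$.

At the rest point, the terms of (16) that are quadratic in $d$ have zero derivative. The targets depend on $R$ and $\log V$ only through $\alpha_2$, with derivatives $O(\iota)$. A unit change in $\log\phi$ moves $(\dot m,\dot\alpha)$ by $O(\varphi)$, $\dot R$ by $O(\iota)$, and $\dot V/V$ by $1+o(1)$. In the order $((m,\alpha),R,\log V)$, the Jacobian is therefore
$$\begin{pmatrix}J_0+o(1)&O(\varphi L)&O(\varphi)\\ O(1)&-1+o(1)&O(\iota)\\ O(L)&O(L)&-\frac32+o(1)\end{pmatrix}.$$
Conjugating by $\operatorname{diag}(\mathrm{Id},L^2,L^4)$ makes every off-diagonal block $o(1)$. The eigenvalues thus converge to those of $J_0$ together with $-1$ and $-3/2$. For small $\sigma$ they all have negative real part. ∎
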